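\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{One Exchange Is Enough: A Short Convergence Proof for Regularized Context-Aware Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-aware low-rank approximation compresses a weight matrix so that it changes as little as possible on given inputs. When the inputs are few, the problem has many solutions. Parkina and Rakhuba proved that a vanishing quadratic penalty selects one of them, with an explicit error bound that is linear in the penalty. Their proof rests on the Eckart--Young--Mirsky theorem and a Davis--Kahan--Wedin perturbation bound.

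We give a proof that needs neither. We \emph{exchange one basis vector} in the column space of the regularized solution and observe that the loss cannot decrease. This single inequality gives (1)~the convergence theorem for arbitrary inputs, (2)~the optimal constant $1$ in place of $2$, and (3)~the separate estimate for inputs of full row rank. The only tool is the singular value decomposition.
\end{abstract}

\section{Introduction}

A linear layer of a neural network can be compressed by replacing its weight matrix $W\in\mathbb{R}^{m\times n}$ with a matrix $W'$ of rank at most $r$. Context-aware methods choose $W'$ to minimize $\|(W-W')X\|_F$, where the columns of $X\in\mathbb{R}^{n\times k}$ are sample inputs. This loss ignores directions that are absent from the sample, so the COALA framework of Parkina and Rakhuba~\cite{coala} adds the penalty $\mu\|W-W'\|_F^2$ to its square.

Their main theorem~\cite[Theorem~1]{coala} describes the resulting minimizer $W_\mu$. Let $U_r$ hold the $r$ leading left singular vectors of $WX$, and put $W_0=U_rU_r^\top W$. If $\sigma_r(WX)\neq\sigma_{r+1}(WX)$, then, whatever the rank of $X$,
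\begin{equation}\label{eq:original}
\|W_0-W_\mu\|_F\le\frac{2\|W\|_2^2\|W\|_F}{\sigma_r^2(WX)-\sigma_{r+1}^2(WX)}\cdot\mu .
\end{equation}
The proof in~\cite{coala} has two stages.

\paragraph{Solving the regularized problem.} The penalty is absorbed into the enlarged data matrix $[\,X\ \ \sqrt\mu I\,]$. The Eckart--Young--Mirsky theorem then expresses $W_\mu$ through the leading eigenspace of $W(XX^\top+\mu I)W^\top$.

\paragraph{Tracking the eigenspace.} The motion of this eigenspace is bounded by a result from~\cite{ovw}. That result is itself derived from the $\sin\Theta$ theorem~\cite{dk,wedin}, Weyl's inequality, and a case distinction on the size of the perturbation.

\medskip
Both stages can be omitted. This note makes two contributions.
\begin{itemize}
\item We prove~\eqref{eq:original} by comparing $W_\mu$ with one competitor, which differs from it in a single basis vector. The regularized problem is never solved, and no eigenvalue or eigenvector of the perturbed matrix appears. For every $r$, the estimate is a computation in a plane.
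\item We show that this computation removes the factor $2$ from~\eqref{eq:original} and that no smaller constant is possible. It also yields the full-rank estimate, which~\cite{coala} proves by a second perturbation argument involving matrix square roots.
\end{itemize}

\section{Related Work}

The standard bounds on the rotation of invariant and singular subspaces are due to Davis and Kahan~\cite{dk} and Wedin~\cite{wedin}. Their $\sin\Theta$ theorems involve the separation between part of the original spectrum and part of the perturbed one. The version used in~\cite{coala} involves only the original gap and is taken from O'Rourke, Vu and Wang~\cite[Theorem~19 of the arXiv version]{ovw}.

The closest method to ours is that of Vu and Lei~\cite[Lemma~4.2 and Corollary~4.1]{vulei}, from whom we take the idea of comparing objective values instead of spectra. They compare two whole subspaces through a curvature inequality for the trace. Together with the Cauchy--Schwarz inequality, this bounds the Frobenius distance between the two projectors and can be used to derive~\eqref{eq:original} with its factor $2$. We change only the worst direction of the subspace. The curvature inequality then reduces to expanding one quadratic form, and the result is a bound in the spectral norm. To find that direction we use principal vectors, which go back to Jordan~\cite{jordan}, in the SVD construction of Bj\"orck and Golub~\cite{bg}. The facts we need about them are verified in the proof.

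It is known that semidefinite perturbations save a factor of $2$ in subspace bounds. In particular, the improved constant below could also be deduced from Seelmann's theorem~\cite[Theorem~1]{seelmann}, whose proof uses a $\sin2\Theta$ theorem and a continuity argument. Our contribution is the short proof, not a new perturbation inequality.

\section{Weighted Low-Rank Approximation with Regularization}

Let $W\in\mathbb{R}^{m\times n}$ and $X\in\mathbb{R}^{n\times k}$ be arbitrary, and let $1\le r\le m$. The regularized problem is\footnote{In~\cite{coala} the rank bound in this problem is printed as $k$; the algorithm and the proofs there use $r$.}
\begin{equation}\label{eq:problem}
\min_{\rank(W')\le r}L_\mu(W'),\qquad
L_\mu(W')=\|(W-W')X\|_F^2+\mu\|W-W'\|_F^2 .
\end{equation}
For $\mu>0$ a minimizer exists, because the feasible set is closed and $L_\mu$ is continuous and coercive.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $WX$, continued by zeros, and set
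\[
A=WXX^\top W^\top,\qquad P=U_rU_r^\top,\qquad W_0=PW .
\]
The left singular vectors of $WX$ diagonalize $A$, with eigenvalues $\sigma_i^2$. Hence, for all vectors with $Pu=u$ and $Pw=0$,
\begin{equation}\label{eq:svd}
u^\top Au\ge\sigma_r^2\|u\|_2^2,\qquad
w^\top Aw\le\sigma_{r+1}^2\|w\|_2^2,\qquad
u^\top Aw=0 .
\end{equation}
Also, for any orthogonal projector $R$, writing the two squared norms as traces gives
\begin{equation}\label{eq:trace}
L_\mu(RW)=\tr\bigl((I-R)(A+\mu WW^\top)\bigr).
\end{equation}

\section{Convergence by a Single Exchange}

\paragraph{How far can $W_\mu$ be from $W_0$?}
Suppose that a basis vector of the regularized solution lies at distance $s$ from the range of $P$. We will move it back into that range. This lowers the data term by at least $(\sigma_r^2-\sigma_{r+1}^2)s^2$ and raises the penalty by at most $\mu\|W\|_2^2\,s$. At a minimizer the first quantity cannot exceed the second, which leads to the following estimate.

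\begin{theorem}\label{thm:main}
Suppose that $\sigma_r\ne\sigma_{r+1}$. Then, for every $\mu>0$ and every minimizer $W_\mu$ of~\eqref{eq:problem},
\[
\|W_0-W_\mu\|_F\le\frac{\|W\|_2^2\|W\|_F}{\sigma_r^2-\sigma_{r+1}^2}\cdot\mu .
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
\emph{Projection.} Choose $V\in\mathbb{R}^{m\times r}$ with orthonormal columns whose span contains the columns of $W_\mu$, and put $Q=VV^\top$. The matrices $W-QW$ and $QW-W_\mu$ have orthogonal column spaces. The Pythagorean theorem, applied to both terms of the loss, gives
\[
L_\mu(W_\mu)\ge L_\mu(QW)+\mu\|QW-W_\mu\|_F^2 .
\]
Since $QW$ is feasible, $W_\mu=QW$. Therefore
\begin{equation}\label{eq:reduce}
\|W_0-W_\mu\|_F\le s\|W\|_F,\qquad\text{where } s=\|Q-P\|_2 ,
\end{equation}
and we may assume that $s>0$.

\emph{Pairing.} Take an SVD $U_r^\top V=O_1\operatorname{diag}(c_1,\dots,c_r)O_2^\top$, and let $u_i$ and $v_i$ be the columns of $U_rO_1$ and $VO_2$. These are orthonormal bases of the ranges of $P$ and $Q$, with $u_i^\top v_i=c_i$ and $u_i^\top v_j=0$ for $i\ne j$. Thus $Q-P$ is the sum of the symmetric matrices $D_i=v_iv_i^\top-u_iu_i^\top$, whose ranges are mutually orthogonal, and so one of them has spectral norm $s$. Fix it and drop its index. Since $D$ has trace zero and rank at most two,
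\[
D=vv^\top-uu^\top=s(xx^\top-yy^\top)
\]
for some orthonormal $x,y\in\spn\{u,v\}$. Computing $\tr(D^2)$ from both expressions gives $1-c^2=s^2$. As $Pv=cu$, we have $v=cu+w$ with $Pw=0$ and $\|w\|_2=s$.

\emph{Exchange.} Replacing $v$ by $u$ keeps the family $v_1,\dots,v_r$ orthonormal, so $Q-D$ is an orthogonal projector of rank $r$. By the minimality of $QW$, \eqref{eq:trace} and~\eqref{eq:svd},
\begin{align}
0\le L_\mu\bigl((Q-D)W\bigr)-L_\mu(QW)
&=v^\top Av-u^\top Au+\mu\tr(DWW^\top)\notag\\
&=w^\top Aw-s^2u^\top Au+\mu s\bigl(\|W^\top x\|_2^2-\|W^\top y\|_2^2\bigr)\label{eq:exchange}\\
&\le-s^2(\sigma_r^2-\sigma_{r+1}^2)+\mu s\|W\|_2^2 .\notag
\end{align}
Hence $s\le\mu\|W\|_2^2/(\sigma_r^2-\sigma_{r+1}^2)$, and~\eqref{eq:reduce} gives the claim.
\end{proof}

\begin{remark}
The proof does not assume that $W_0$ solves the unregularized problem. Under the gap condition this is a consequence. Every feasible $W'$ satisfies $L_0(W_\mu)\le L_\mu(W_\mu)\le L_\mu(W')$, and letting $\mu\to0$ gives $L_0(W_0)\le L_0(W')$.
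\end{remark}

When $X$ has full row rank, the term $\|W^\top x\|_2$ in~\eqref{eq:exchange} can be bounded through the data. This recovers the second convergence estimate of~\cite{coala}, see Appendix~\ref{app:full}. Example~\ref{ex:sharp} shows that the constant in Theorem~\ref{thm:main} is optimal.

\section{Limitations}

The constant $1$ is optimal among constants valid for all $W$, $X$ and $\mu$. For small $\mu$, the nonlinear estimate in~\cite{seelmann} is more precise. The exchange also relies on $P$ selecting the \emph{leading} singular vectors, so it does not replace the $\sin\Theta$ theorem for interior parts of a spectrum.

\section{Conclusion}

The convergence theorem of Parkina and Rakhuba follows from the fact that a minimizer cannot be improved by exchanging one basis vector. The argument uses no best-approximation theorem and no perturbation theorem. It covers every input matrix and every minimizer, and it gives the best constant.

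\begin{thebibliography}{9}

\bibitem{bg}
\AA.~Bj\"orck and G.~H. Golub.
Numerical methods for computing angles between linear subspaces.
\emph{Mathematics of Computation}, 27:579--594, 1973.

\bibitem{dk}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation.~III.
\emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem{jordan}
C.~Jordan.
Essai sur la g\'eom\'etrie \`a $n$ dimensions.
\emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 3:103--174, 1875.

\bibitem{ovw}
S.~O'Rourke, V.~Vu, and K.~Wang.
Random perturbation of low rank matrices: Improving classical bounds.
\emph{Linear Algebra and its Applications}, 540:26--59, 2018. arXiv:1311.2657.

\bibitem{coala}
U.~Parkina and M.~Rakhuba.
COALA: Numerically stable and efficient framework for context-aware low-rank approximation.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2507.07580.

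\bibitem{seelmann}
A.~Seelmann.
Semidefinite perturbations in the subspace perturbation problem.
arXiv:1708.02463, 2017.

\bibitem{vulei}
V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
\emph{The Annals of Statistics}, 41(6):2905--2947, 2013. arXiv:1211.0373.

\bibitem{wedin}
P.-\AA.~Wedin.
Perturbation bounds in connection with singular value decomposition.
\emph{BIT}, 12:99--111, 1972.

\end{thebibliography}

\appendix

\section{The Full-Rank Estimate}\label{app:full}

The following bound is the one obtained in~\cite[Appendix~D]{coala}, with the smallest singular value of $X$ written as $\sigma_n(X)$. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:full}
In the setting of Theorem~\ref{thm:main}, suppose also that $\rank(X)=n$. Then
\[
\|W_0-W_\mu\|_F\le\frac{\|W\|_2\|W\|_F}{\sigma_r-\sigma_{r+1}}\cdot\frac{\mu}{\sigma_n(X)} .
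\]
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, again with $s>0$, and let $a=(u^\top Au)^{1/2}\ge\sigma_r$. The unit vector $x$ lies in $\spn\{u,w\}$, so~\eqref{eq:svd} gives $x^\top Ax\le a^2$. Hence
\[
\sigma_n(X)\|W^\top x\|_2\le\|X^\top W^\top x\|_2\le a .
\]
Combining this with~\eqref{eq:exchange} and $\|W^\top x\|_2\le\|W\|_2$, we obtain
\[
s\,a(\sigma_r-\sigma_{r+1})\le s(a^2-\sigma_{r+1}^2)\le\mu\|W^\top x\|_2^2\le\frac{\mu\,a\|W\|_2}{\sigma_n(X)} .
\]
It remains to divide by $a(\sigma_r-\sigma_{r+1})$ and apply~\eqref{eq:reduce}.
\end{proof}

\section{Example}

\begin{example}[Optimality of the Constant]\label{ex:sharp}
Let $r=1$, $0<\varepsilon<1$, and
\[
W=\begin{pmatrix}\varepsilon&0\\0&1\end{pmatrix},\qquad
X=\begin{pmatrix}1/\varepsilon\\0\end{pmatrix}.
\]
Then $\sigma_1=1$, $\sigma_2=0$, $\|W\|_2=1$ and $W_0=\operatorname{diag}(\varepsilon,0)$. By the first step of the proof of Theorem~\ref{thm:main}, every minimizer has the form $vv^\top W$ with a unit vector $v$. By~\eqref{eq:trace}, this vector maximizes the quadratic form of
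\[
A+\mu WW^\top=\operatorname{diag}(1+\mu\varepsilon^2,\ \mu).
\]
For $\mu>1/(1-\varepsilon^2)$ the second entry is the larger one. Hence $W_\mu=\operatorname{diag}(0,1)$ and $\|W_0-W_\mu\|_F=\|W\|_F$, while the bound of Theorem~\ref{thm:main} equals $\mu\|W\|_F$. By choosing $\varepsilon$ small we can take $\mu$ arbitrarily close to $1$, so the theorem fails with any constant smaller than $1$.
\end{example}

\end{document}
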